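# Sharp information bounds for nearly unbiased model-assisted estimation under simple random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric model-assisted estimators attain the Godambe–Joshi bound when the auxiliary variables are known for all $N$ units. We determine what is possible under simple random sampling when only a summary of expected length $B$ bits is released. The units are independent and identically distributed, the sampling fraction has a limit in $(0,1)$, and design bias is computed with the summary held fixed. If $B/(\frac12\log_2N)\to b$, the best asymptotic variances of design-unbiased estimators are described exactly by the operators $0\le D\le I$ of trace at most $b$. Thus $o(\log N)$ bits give no first-order gain over the Horvitz–Thompson estimator. For auxiliary variables with a positive continuous density, the Godambe–Joshi bound is attainable without bias for all smooth additive models if and only if $B/\log N\to\infty$. If a bias ratio $\rho\to0$ with $\rho\ge N^{-1/2}$ is tolerated, the same results hold with $\log_2(1/\rho)$ in place of $\frac12\log_2N$. We also find the exact limiting minimax variance over additive Sobolev classes.

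## 1. Introduction

Population registers and remote sensing archives record auxiliary variables for every unit of a finite population. The analyst of a survey often cannot see these records and must work with a few figures released by their holder. It is then natural to ask how much has to be released.

With the complete register, the theory is well developed. Godambe and Joshi [12] bounded the anticipated variance of every design-unbiased estimator from below. Breidt and Opsomer [5] attained the bound asymptotically by local polynomial regression. Wang and Wang [19] treated several auxiliary variables through an additive model, and An et al. [1] treated cross-fitted machine learning predictors. Wang and Wang end by raising the problem of limited auxiliary information, in which only summary quantities are known for the population.

For a prescribed list of known totals one can use calibration [10] or empirical likelihood [8], and efficiency for a given constraint is studied in [11]. A likelihood approach to limited information appears in [7]. These results do not compare all possible summaries. Counting the released numbers does not give such a comparison either. For a partition into cells $C_k$, the single total of $\sum_k(N+1)^k1\{\mathbf x\in C_k\}$ reveals the whole histogram. We therefore measure a summary in bits.

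Bit constraints have been studied in nonparametric estimation, for instance by Zhu and Lafferty [21]. Coding with side information goes back to Wyner and Ziv [20], and modular quantizers for means are analyzed in [14]. To our knowledge, this literature does not treat the requirement behind the Godambe–Joshi theorem: unbiasedness over samples, for a fixed population and fixed auxiliary information.

We show that this requirement has an exact price. To keep the design bias at a fraction $\rho\to0$ of the standard error, one must spend asymptotically $\log_2(1/\rho)$ bits on each direction of the regression function that is removed from the variance. At a fixed sampling fraction the price stops growing at $\frac12\log_2N$, which buys exact unbiasedness. This is half the length of a population count. The lower bound covers arbitrary summaries and nonlinear estimators, and it holds at each model separately, even when the model is known.

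The lower bound combines a Godambe–Joshi inequality for blocks of $\ell$ units with an information inequality that sums over $\ell$. The first rests on the orthogonal decomposition of finite population statistics (see [3]). The second is close in spirit to the logarithmic information bound for the streaming coin problem in [4]. The matching estimator uses modular coding and the sequential splitting of Des Raj [17] and Mickey [15]. We remove the bias caused by decoding errors with Euler's product for the sine.

Section 2 introduces the model and the estimator, and Section 3 states the general bounds. Section 4 treats additive classes and variable selection. Section 5 works out an example, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Superpopulation Model and Proposed Estimator

Each unit $i$ of $U=\{1,\dots,N\}$ carries an auxiliary vector $\mathbf x_i\in[0,1]^d$ and a study value $y_i$. The target is $t_y=\sum_Uy_i$. For $A\subset U$ write $\mathbf x_A=(\mathbf x_i)_{i\in A}$, and call $\mathbf x_U$ the register.

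A *summary* $M$ is a word of a prefix-free binary code, computed from $\mathbf x_U$ and possibly from independent random numbers. Its length is $|M|$. A simple random sample $s$ of size $n$ is drawn without replacement, independently of the population and of $M$. An *estimator* $\hat t_y$ is any measurable function of $M$, $s$ and $(\mathbf x_i,y_i)_{i\in s}$, and may depend on the order of the draws. The symbols $E_p$ and $\operatorname{Var}_p$ refer to the sampling, with the population and $M$ held fixed. The design bias is $\beta=E_p\hat t_y-t_y$.

In the superpopulation model, the pairs $(\mathbf x_i,y_i)$ are independent copies of $(\mathbf X,Y)$, where
$$Y=m(\mathbf X)+\varepsilon,\qquad \mathbf X\sim P,\qquad E(\varepsilon\mid\mathbf X)=0,\qquad E\varepsilon^2=\bar\sigma^2. \tag{1}$$
The errors may be heteroscedastic. With $E$ denoting expectation over all randomness, the normalized excess over the Godambe–Joshi bound is
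$$\mathcal E_N=\frac{n}{N(N-n)}E(\hat t_y-t_y)^2-\bar\sigma^2 .$$
Let $\mathcal H$ be $L^2(P)$ modulo constants, with $\langle g,g'\rangle=\operatorname{Cov}\{g(\mathbf X),g'(\mathbf X)\}$. We represent its elements by centered functions. The Horvitz–Thompson (HT) estimator $N\bar y_s$ has $\mathcal E_N=\|m\|^2$.

The standard error of a total has order $\omega=N/\sqrt n$. We measure the design bias against $\rho\omega$, where $\rho=\rho_N$ is prescribed. Throughout, as $N\to\infty$,
$$n\to\infty,\qquad \limsup n/N<1,\qquad \omega^{-1}\le\rho\to0,\qquad u=u_N=\log_2(1/\rho). \tag{2}$$
The finest level, $\rho=\omega^{-1}$, will correspond to exact unbiasedness.

We now describe the estimator. Fix integer-valued functions $\mathbf g=(g_1,\dots,g_K)^{\rm T}$ with $|g_j|\le R$, and let $T_j=\sum_Ug_j(\mathbf x_i)$. Put
$$h=\max\{1,\lfloor\rho\omega/u\rfloor\},\qquad \mu=\lceil u\omega/h\rceil,\qquad q=h\mu,\qquad J=\lceil2NR/q\rceil+1 .$$
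The summary consists of the residues
$$a_j=\lfloor T_j/h\rfloor \bmod \mu,\qquad j=1,\dots,K. \tag{3}$$

The analyst cuts the sample, in the order drawn, into consecutive batches
$$G_{\rm r},\ G_0,\ G_1,\ G_1',\ \dots,\ G_J,\ G_J',\ G_* .$$
Their sizes are $|G_{\rm r}|=\lceil\sqrt n\rceil$, $|G_0|=\lceil n/u\rceil$ and $|G_k|=|G_k'|=\lceil n/(uk^{5/4})\rceil$. Since $J=O(\sqrt n)$, the last batch has $n-o(n)$ units. For the finitely many $N$ at which the batches do not fit, use HT estimates. If $V$ is the set of units preceding a batch $G$, define for any variable $z$
$$\hat T_G(z)=\sum_{i\in V}z_i+(N-|V|)\,\bar z_G .$$
Given the earlier batches, this is unbiased for $t_z$. Write $\hat T_*$ for $\hat T_{G_*}$.

The first stage recovers the totals. Let $c_j$ be a point of $ha_j+q\mathbb Z$ nearest to $\hat T_{G_0}(g_j)$, and set
$$W_j=\prod_{k=1}^J\left[1-\frac{\{\hat T_{G_k}(g_j)-c_j\}\{\hat T_{G_k'}(g_j)-c_j\}}{k^2q^2}\right],\qquad \tilde T_j=W_jc_j+(1-W_j)\hat T_*(g_j). \tag{4}$$

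The second stage is a regression adjustment. Let $\hat\Sigma$ be the sample covariance matrix of $\mathbf g$ in $G_{\rm r}$. If its smallest eigenvalue is at least $1/n$, let $\hat{\boldsymbol\theta}$ be the least squares slope of $y$ on $\mathbf g$ in $G_{\rm r}$, fitted with an intercept. Otherwise put $\hat{\boldsymbol\theta}=0$. The proposed estimator is
$$\hat t_{y,\rm mod}=\hat T_*(y)+\hat{\boldsymbol\theta}^{\rm T}\{\tilde{\mathbf T}-\hat T_*(\mathbf g)\}. \tag{5}$$
Neither (3) nor (5) uses $P$.

**Remark 1.** The summary omits the leading digits of $T_j$ because the sample supplies them. Occasionally it supplies them wrongly, so $c_j$ is biased. The factor $W_j$ is an unbiased estimate of a partial product for $\sin(\pi Z)/(\pi Z)$, where $Z=(T_j-c_j)/q$. When $h=1$, that partial product equals one if $c_j$ is correct and zero otherwise.

## 3. Properties of the Estimator and Lower Bounds

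### 3.1. Weighting and Calibration

The estimator (5) is linear in the sampled $y_i$, so one set of weights serves all study variables. The weights sum to $N$. Whenever $\hat\Sigma$ passes the eigenvalue threshold, they reproduce $\tilde T_j$ when applied to $g_j$. The first theorem shows that these recovered totals are accurate and that no asymptotically shorter summary does as well. It uses no model and allows $n/N\to0$.

**Theorem 1.** *Assume (2).*

*(i) The summary (3) has at most $K\{u+O(\log u)\}$ bits. Uniformly over all registers,*
$$E_p(\tilde T_j-T_j)^2=o(\omega^2),\qquad E_p\tilde T_j-T_j=O(\rho\omega),\qquad j=1,\dots,K. \tag{6}$$
*If $\rho=\omega^{-1}$, then $\tilde T_j$ and $\hat t_{y,\rm mod}$ are exactly design-unbiased for every population.*

*(ii) Let $1,g_1,\dots,g_K$ be linearly independent. Suppose that some summary, and some estimators $\tilde T_j$ based on $(M,s,\mathbf x_s)$, satisfy (6) uniformly over all registers and their possible summaries. Then for some register the expected length of the summary is at least $\{K-o(1)\}u$.*

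An exactly unbiased substitute for a known total therefore costs $\{1+o(1)\}\log_2(N/\sqrt n)$ bits.

### 3.2. Assumptions

The remaining results concern the anticipated variance. The law of $(\mathbf X,Y)$ does not change with $N$.

- **(A1)** Model (1) holds and $EY^2<\infty$.
- **(A2)** $n/N\to f\in(0,1)$.
- **(A3)** $E|M|\le B_N$, where $B_N/u_N\to b\in[0,\infty)$.
- **(A4)** $E\beta^2=O(\rho^2\omega^2)$.
- **(A5)** $P$ has a continuous, strictly positive density on $[0,1]^d$.

**Remark 2.** Assumptions (A2) and (A5) are part of the framework of [19], and (A5) is needed only for statements about additive classes. A design-unbiased estimator satisfies (A4) with $\rho=\omega^{-1}$, and then $u_N=\frac12\log_2N+O(1)$ under (A2). The same level covers a bias ratio of order $n^{-1/2}$, which is the usual order for regression estimators [18].

### 3.3. Lower bounds and their attainment

Let $S$ be a uniformly chosen $\ell$-subset of $U$, independent of everything else. Define a self-adjoint operator $D_\ell$ on $\mathcal H$ by
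$$\langle g,D_\ell g\rangle=\frac1\ell\,E\left[E\Big\{\sum_{i\in S}g(\mathbf x_i)\,\Big|\,S,\mathbf x_{U\setminus S},M\Big\}^2\right].$$
Then $0\le D_\ell\le I$, and $D_\ell$ depends only on $P$ and the summary rule. It measures how well the summary predicts a block total once the rest of the register is known. The next result holds in finite samples.

**Theorem 2.** *Assume (A1).*

*(i) For every estimator and every $1\le\ell\le N-n$,*
$$\frac{n\,E\operatorname{Var}_p(\hat t_y)}{(N-n)(N-\ell)}+\frac{E\beta^2}{\ell}\ \ge\ \bar\sigma^2+\langle m,(I-D_\ell)m\rangle . \tag{7}$$

*(ii) If $\phi_1,\dots,\phi_k$ are centered and orthonormal, and $\sum_j\phi_j^2\le R_0^2$, then*
$$\sum_{\ell=1}^N\frac1{2\ell}\sum_{j=1}^k\langle\phi_j,D_\ell\phi_j\rangle\ \le\ E|M|\,\ln2+R_0^4 . \tag{8}$$

By (7), a nearly unbiased estimator can gain only if the summary helps at every block size in a wide range. By (8), each doubling of the block size must be paid for separately. To state the consequence, let
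$$\mathcal D_b=\{D\text{ self-adjoint on }\mathcal H:\ 0\le D\le I,\ \operatorname{tr}D\le b\}.$$

**Theorem 3.** *Fix $P$ and a sequence of summaries, and assume (A2) and (A3). Every subsequence has a further subsequence and an operator $D\in\mathcal D_b$ with the following property. For every model (A1) with this $P$, and every sequence of estimators satisfying (A4) under that model,*
$$\liminf\mathcal E_N\ge\langle m,(I-D)m\rangle$$
*along the further subsequence.*

Every bound of this form is attained.

**Theorem 4.** *Fix $P$, assume (A2), and let $B_N/u_N\to b<\infty$. For each $D\in\mathcal D_b$ there are summaries, estimators linear in $y$, and numbers $\epsilon_N\to0$ such that, for every model (A1) with this $P$,*
$$\mathcal E_N\le\langle m,(I-D)m\rangle+\epsilon_N\operatorname{Var}Y,\qquad E\beta^2\le\epsilon_N\rho^2\omega^2\operatorname{Var}Y .$$
*The expected length of the summary is at most $B_N$ for every register. If $\rho=\omega^{-1}$, the estimators are exactly design-unbiased for every population.*

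The procedure is (3)–(5), applied to a random selection of approximate eigenfunctions of $D$.

**Corollary 1.** *Assume (A1) and (A2).*

*(i) If $E|M|=o(\log N)$, every design-unbiased estimator has $\liminf\mathcal E_N\ge\|m\|^2$, the value for the HT estimator.*

*(ii) Assume also (A5). Summaries with $E|M|\le B_N$ and estimators that satisfy (A4) and $\mathcal E_N\to0$, for every additive $m$ with twice continuously differentiable components, exist if and only if $B_N/u_N\to\infty$. For exactly design-unbiased estimators the condition is $B_N/\log N\to\infty$.*

*(iii) If only $E\beta^2=o(\omega^2)$ is required, any budget $B_N\to\infty$ allows $\mathcal E_N\to0$ for every $m$.*

Under simple random sampling, parts (ii) and (iii) show how far the complete register assumed in Theorem 4 of [19] can be reduced.

## 4. Additive Models and Auxiliary Variable Selection

Fix $P$ and the conditional law of $\varepsilon$. For a class $\mathcal M$ that is bounded in $\mathcal H$, define
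$$\mathcal V(b;\mathcal M)=\inf\ \limsup_{N\to\infty}\ \sup_{m\in\mathcal M}\mathcal E_N .$$
The infimum is over summaries satisfying (A3) and estimators satisfying (A4) for each $m\in\mathcal M$. Under (A1) and (A2), Theorems 3 and 4 give
$$\mathcal V(b;\mathcal M)=\inf_{D\in\mathcal D_b}\ \sup_{m\in\mathcal M}\langle m,(I-D)m\rangle , \tag{9}$$
and the value is unchanged if $\limsup$ is replaced by $\liminf$.

For an integer $r\ge1$, consider the additive Sobolev class
$$\mathcal M_{\rm add}=\Big\{c+\sum_{\alpha=1}^dm_\alpha(x_\alpha):\ c\in\mathbb R,\ \sum_{\alpha=1}^d\int_0^1\big[m_\alpha^2+(m_\alpha^{(r)})^2\big]\le L^2\Big\}.$$
Under (A5) this is a compact ellipsoid in $\mathcal H$. Denote its squared semi-axes by $\lambda_1\ge\lambda_2\ge\cdots>0$. Let $\mathcal M_{\rm one}$ consist of the members with at most one nonzero component. With $p_\alpha$ the marginal densities, put $\kappa=\sum_\alpha\int_0^1p_\alpha^{1/(2r)}$.

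**Theorem 5.** *Assume (A1), (A2) and (A5).*

*(i) $\mathcal V(b;\mathcal M_{\rm add})$ is the unique $v\in(0,\lambda_1]$ such that $\sum_j(1-v/\lambda_j)_+=b$.*

*(ii) As $b\to\infty$ with $d$ fixed,*
$$\mathcal V(b;\mathcal M_{\rm one})\sim\mathcal V(b;\mathcal M_{\rm add})\sim L^2\left\{\frac{2r\kappa}{(2r+1)\pi b}\right\}^{2r}.$$

For an ellipsoid, the optimization on the right of (9) is familiar from randomized linear approximation; see Novak [16]. The new point is that it equals the minimax excess variance.

**Remark 3.** Wang and Wang [19] select the significant variables from the sample. By part (ii), no such selection improves the leading term of the worst-case excess, even when a single variable is significant. Indeed, Theorem 3 allows the analyst to know $m$. If the holder of the register knows the significant variable before releasing $M$, the problem reduces to $d=1$. For uniform marginals this divides the leading term by $d^{2r}$.

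## 5. An Example

The first simulation model of [19] has $m(\mathbf x)=-1+2x_3+4x_6$, with ten independent uniform candidate variables. Suppose that the signs and the two active variables are unknown when the summary is released, so that
$$\mathcal M=\{-1\pm2x_\alpha\pm4x_\gamma:\ \alpha\ne\gamma\}.$$
Every member has $\|m\|^2=5/3$. Let $\Pi$ be the projection onto the linear functions. The average of $\langle m,Dm\rangle$ over $\mathcal M$ is $\frac53\operatorname{tr}(D\Pi)/10$, and $D=(b/10)\Pi$ gives all members the same value. Hence, by (9),
$$\mathcal V(b;\mathcal M)=\tfrac53(1-b/10),\qquad0\le b\le10 .$$
For design-unbiased estimators, the worst-case excess thus falls linearly in the number of bits and vanishes at $\{5+o(1)\}\log_2N$ bits. If $m$ is known in advance, it vanishes at $\{\frac12+o(1)\}\log_2N$ bits and no sooner.

## 6. Discussion

The amount of auxiliary information needed for efficiency depends on how strictly design unbiasedness is demanded. A vanishing bias ratio is compatible with an arbitrarily slowly growing summary. Exact unbiasedness, or a bias as small as that of a regression estimator, requires order $\log N$ bits before any first-order gain appears.

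The bias is computed with the released summary fixed, as is appropriate for figures that are published once. Our lower bounds do not apply if the bias may also be averaged over a randomization of the summary. The results are first order and concern simple random sampling. Unequal probability designs and variance estimation are not treated.

The budget in (A3) restricts the expected length. If the random selection in the proof of Theorem 4 is made by systematic sampling, an operator of trace at most an integer $K$ never uses more than $K$ totals. For $b>0$, the minimax value under a maximal length constraint therefore lies between $\mathcal V(b;\mathcal M)$ and $\mathcal V(\lceil b\rceil-1;\mathcal M)$. Theorem 5(ii) is unchanged under that constraint, but we do not know the exact value for fixed $b$.

## Appendix

In the lower bounds we first average the estimator over the orders of the sample. This preserves its design bias and does not increase its design variance. The letters $C$ and $c_0$ denote positive constants that do not depend on $N$.

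### A.1. Leaving Out a Block

**Lemma A.1.** *Let $F$ be a real function of the $n$-subsets of $U$, and let $1\le\ell\le N-n$. For a uniform $\ell$-subset $S$, let $F_S$ be the average of $F(s)$ over $s\subset U\setminus S$. Then for every real $t$,*
$$E_S(F_S-t)^2\le\frac{n\ell}{(N-n)(N-\ell)}\operatorname{Var}_pF+(E_pF-t)^2 .$$

**Proof.** Let $A_j$ map a function of $j$-sets to the function of $(j+1)$-sets obtained by averaging over $j$-subsets. With respect to the uniform probability measures,
$$A_j^*A_j=\frac{(N-j)I+\mathcal J_j}{(j+1)(N-j)},$$
where $\mathcal J_j$ is the adjacency matrix of the Johnson graph on $j$-sets. The eigenvalues of $\mathcal J_j$ are $(j-i)(N-j-i)-i$ for $0\le i\le\min(j,N-j)$, and the largest belongs only to the constants [6, Section 9.1]. The second largest is $j(N-j)-N$. Thus $A_j$ preserves means and multiplies variances by at most
$$\frac{j(N-j-1)}{(j+1)(N-j)} .$$
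Now $F_S=(A_{N-\ell-1}\cdots A_nF)(U\setminus S)$, and these factors telescope to $n\ell/\{(N-n)(N-\ell)\}$. Since $E_SF_S=E_pF$, the lemma follows. $\square$

### A.2. The Information at Each Block Size

Let $i$ be uniform in $S$. Write $P_\ell$ for the conditional law of $\mathbf x_i$ given $(S,\mathbf x_{U\setminus S})$, and $Q_\ell$ for its conditional law given $(S,\mathbf x_{U\setminus S},M)$. Divergences use natural logarithms.

**Lemma A.2.** *If $\mathbf x_1,\dots,\mathbf x_N$ are exchangeable, then $\sum_{\ell=1}^NE\,\mathrm{KL}(Q_\ell\|P_\ell)\le E|M|\ln2$.*

**Proof.** Let $\tau$ be an independent uniform permutation of $U$. The entropy bound for prefix-free codes and the chain rule for mutual information [9] give
$$E|M|\ln2\ge H(M)\ge\sum_{\ell=1}^N\mathrm I\big(M;\mathbf x_{\tau(\ell)}\mid\tau,\mathbf x_{\tau(\ell+1)},\dots,\mathbf x_{\tau(N)}\big).$$
Take $S=\{\tau(1),\dots,\tau(\ell)\}$ and $i=\tau(\ell)$. The $\ell$th term is the expected divergence of the law of $\mathbf x_i$ given $(i,S,\mathbf x_{U\setminus S},M)$ from its law given $(i,S,\mathbf x_{U\setminus S})$. By exchangeability the second law is $P_\ell$. The average of the first over $i\in S$ is $Q_\ell$. Convexity of the divergence completes the proof. $\square$

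We also use a standard bound. Suppose that under a law $P'$ a vector $\boldsymbol\phi$ is centered, has norm at most $R_0$, and has covariance at most $\gamma I$. If $\boldsymbol\Delta$ is its mean under $Q$, then
$$\mathrm{KL}(Q\|P')\ge\frac{|\boldsymbol\Delta|^2}{2(\gamma+R_0|\boldsymbol\Delta|/3)} . \tag{A.1}$$
Indeed, the variational formula for the divergence and Bernstein's bound on the moment generating function give
$$\mathrm{KL}(Q\|P')\ge t|\boldsymbol\Delta|-\frac{\gamma t^2}{2(1-R_0t/3)},\qquad 0\le t<3/R_0 .$$
Take $t=|\boldsymbol\Delta|/(\gamma+R_0|\boldsymbol\Delta|/3)$.

### A.3. The Two Stages of the Estimator

**Lemma A.3.** *Assume (2), and let $\delta_j=T_j-h\lfloor T_j/h\rfloor$. Uniformly over registers and over $G_{\rm r}$,*
$$|E_p(\tilde T_j\mid G_{\rm r})-T_j|\le C\delta_j,\qquad E_p\{(\tilde T_j-T_j)^2\mid G_{\rm r}\}=o(\omega^2).$$

**Proof.** Drop the index $j$ and condition on $G_{\rm r}$ throughout. For large $N$,
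$$0\le\delta\le h-1\le\rho\omega/u\le q/4,\qquad u\omega\le q\le2u\omega .$$
Given the earlier batches, $\hat T_G=\hat T_G(g)$ has mean $T$ and variance at most $N^2R^2/|G|$. Also $|\hat T_G|\le NR$.

*Decoding.* Put $Z=(T-c)/q$. Then $Z=\nu+\delta/q$ for an integer $\nu$. Since $|T-c|\le2NR+q/2$, we have $|\nu|\le J$.

Let $\xi=|\hat T_{G_0}-T|/q$. Then $|Z|\le\xi+1/2$, and $\nu=0$ whenever $\xi<1/4$. Hoeffding's inequality for sampling without replacement [13] gives $\Pr(\xi\ge x)\le2\exp\{-ux^2/(2R^2)\}$. As $u\to\infty$, it follows that
$$E_p\big[e^{10|Z|}1\{\nu\ne0\}\big]\le Ce^{-c_0u}. \tag{A.2}$$

*Bias.* By (4),
$$\tilde T-T=(1-W)(\hat T_*-T)-qZW. \tag{A.3}$$
Taking conditional expectations from the last batch backwards gives
$$E_p(W\mid G_0)=\prod_{k=1}^J(1-Z^2/k^2),\qquad E_p(\tilde T-T\mid G_0)=-q\Psi(Z),$$
where $\Psi(z)=z\prod_{k\le J}(1-z^2/k^2)$. We have $\Psi(\nu)=0$. The Taylor coefficients of $\Psi$ are dominated in absolute value by those of $\sinh(\pi z)/\pi$, so $|\Psi'(z)|\le\cosh(\pi|z|)$. Hence
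$$|q\Psi(Z)|\le\delta\cosh\{\pi(|Z|+1)\}.$$
Together with (A.2), this proves the first claim.

*Mean square.* Given the earlier batches, each of $(\hat T_{G_k}-c)/q$ and $(\hat T_{G_k'}-c)/q$ has mean $Z$ and variance at most $\gamma_k=R^2k^{5/4}/u$. The conditional second moment of the $k$th factor of $W$ is therefore at most
$$1-\frac{2Z^2}{k^2}+\frac{(Z^2+\gamma_k)^2}{k^4}\le\Big(1+\frac{\sqrt2Z^2}{k^2}\Big)^2\Big(1+\frac{2\gamma_k^2}{k^4}\Big).$$
Using $\prod_k(1+x^2/k^2)\le e^{\pi|x|}$ and $\sum_kk^{-3/2}<3$, we obtain
$$E_p(W^2\mid G_0)\le\exp(8|Z|+6R^4/u^2).$$

On $\{\nu=0\}$ we have $|Z|=\delta/q\to0$. There the conditional mean of $W$ tends to one and its conditional second moment is at most $1+o(1)$. On the complement we use (A.2). This gives
$$E_p(1-W)^2=o(1),\qquad q^2E_p(Z^2W^2)\le C\delta^2+Cq^2e^{-c_0u}=o(\omega^2).$$
Given all earlier batches, $\hat T_*$ has variance $O(\omega^2)$. The second claim now follows from (A.3). $\square$

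**Lemma A.4.** *Assume (2) and (A1). Suppose that $\Sigma=\operatorname{Cov}\{\mathbf g(\mathbf X)\}$ is nonsingular, and let $\Pi$ be the projection of $\mathcal H$ onto the span of $g_1,\dots,g_K$. There are numbers $\epsilon_N\to0$, not depending on the law of $Y$ given $\mathbf X$, such that (5) satisfies*
$$\mathcal E_N\le\langle m,(I-\Pi)m\rangle+\epsilon_N\operatorname{Var}Y,\qquad E\beta^2\le\epsilon_N\rho^2\omega^2\operatorname{Var}Y .$$

**Proof.** Let $\boldsymbol\theta=\Sigma^{-1}\operatorname{Cov}(\mathbf g,Y)$ and $z=y-\boldsymbol\theta^{\rm T}\mathbf g$. Then $|\boldsymbol\theta|^2\le C\operatorname{Var}Y$ and $\operatorname{Var}z=\bar\sigma^2+\langle m,(I-\Pi)m\rangle$. We first show that
$$E|\hat{\boldsymbol\theta}-\boldsymbol\theta|^2=o(1)\operatorname{Var}Y. \tag{A.4}$$

On the event $\lambda_{\min}(\hat\Sigma)\ge\lambda_{\min}(\Sigma)/2$, and for large $N$, the difference $\hat{\boldsymbol\theta}-\boldsymbol\theta$ is $\hat\Sigma^{-1}$ times the sample covariance of $\mathbf g$ and $z$. That covariance has mean zero and second moment at most $C\operatorname{Var}Y/|G_{\rm r}|$.

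Because $\mathbf g$ is bounded, the complementary event has probability at most $Ce^{-c_0\sqrt n}$, even conditionally on any one unit. Moreover, we always have
$$|\hat{\boldsymbol\theta}|^2\le\frac{2n}{|G_{\rm r}|}\sum_{i\in G_{\rm r}}(y_i-EY)^2 .$$
The complementary event thus contributes at most $Cne^{-c_0\sqrt n}\operatorname{Var}Y$, which proves (A.4).

Next,
$$\hat t_{y,\rm mod}-t_y=\{\hat T_*(z)-t_z\}+\boldsymbol\theta^{\rm T}(\tilde{\mathbf T}-\mathbf T)+(\hat{\boldsymbol\theta}-\boldsymbol\theta)^{\rm T}\{\tilde{\mathbf T}-\hat T_*(\mathbf g)\}.$$
If $n_0=o(n)$ units precede $G_*$, the first term has mean square
$$\frac{(N-n_0)(N-n)}{n-n_0}\operatorname{Var}z .$$
Condition on the population and $G_{\rm r}$, and apply Lemma A.3 and (A.4). The other two terms then have mean square $o(\omega^2)\operatorname{Var}Y$. This proves the bound on $\mathcal E_N$.

Finally,
$$\beta=E_p\big[\hat{\boldsymbol\theta}^{\rm T}\{E_p(\tilde{\mathbf T}\mid G_{\rm r})-\mathbf T\}\big], \tag{A.5}$$
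so Lemma A.3 gives $E\beta^2\le C(\rho\omega/u)^2\operatorname{Var}Y$. $\square$

### A.4. Proofs of the Theorems

**Proof of Theorem 1.** (i) Since $h\ge\rho\omega/(2u)$, we have $\mu\le2u^2/\rho+1$, which gives the length. Lemma A.3 gives (6). If $\rho=\omega^{-1}$, then $h=1$ and $\delta_j=0$. Exact unbiasedness follows from Lemma A.3 and the identity (A.5), which holds for every population.

(ii) Choose $K+1$ points at which the values of $\mathbf g$ are affinely independent, and let $P_0$ be uniform on them. Let $\boldsymbol\phi$ be an affine image of $\mathbf g$ with mean zero and covariance $I$ under $P_0$. The corresponding transformation of the given estimators estimates $\sum_U\boldsymbol\phi(\mathbf x_i)$ with the orders in (6).

Draw a law $P^\circ$ on these points from the Dirichlet distribution with parameter $\sqrt n\,P_0$. Given $P^\circ$, draw the entries of the register independently from it. For $\ell\le N-n$, the posterior of $P^\circ$ given $(S,\mathbf x_{U\setminus S})$ is Dirichlet with mean $P_\ell$ and total mass $\sqrt n+N-\ell$.

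Let $\Sigma_\ell$ be the covariance of $\boldsymbol\phi$ under $P_\ell$. By Jensen's inequality, $E|P_\ell-P_0|^2\le E|P^\circ-P_0|^2\le n^{-1/2}$. So the bounded matrices $\Sigma_\ell$ tend to $I$ in probability, uniformly in $\ell$. Put
$$\boldsymbol\Xi=\sum_{i\in S}\boldsymbol\phi(\mathbf x_i)-\ell\int\boldsymbol\phi\,dP_\ell,\qquad v_\ell=\frac{N\ell}{N-\ell}=\ell+\frac{\ell^2}{N-\ell}.$$
By the Dirichlet-multinomial formula, the conditional covariance of $\boldsymbol\Xi$ is
$$\ell\,\frac{\sqrt n+N}{\sqrt n+N-\ell+1}\,\Sigma_\ell .$$
Hence $E|\boldsymbol\Xi|^2=\{K+o(1)\}v_\ell$ uniformly in $\ell\le N-n$.

To bound the fourth moment, split $\boldsymbol\Xi$ into the sum centered under $P^\circ$ and the term $\ell\int\boldsymbol\phi\,d(P^\circ-P_\ell)$. Their fourth moments are $O(\ell^2)$ and $O\{\ell^4/(N-\ell)^2\}$, the latter by the moments of the beta distribution. Thus $E|\boldsymbol\Xi|^4=O(v_\ell^2)$.

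Let $\mathcal L=\{\ell\le N-n:v_\ell\ge u\rho^2\omega^2\}$ and $\hat{\boldsymbol\Xi}=E(\boldsymbol\Xi\mid S,\mathbf x_{U\setminus S},M)$. Apply Lemma A.1 to each coordinate of the estimator. The average $F_S$ depends only on $(S,\mathbf x_{U\setminus S},M)$, and conditional expectation is the best predictor from these variables. So, uniformly on $\mathcal L$,
$$E|\boldsymbol\Xi-\hat{\boldsymbol\Xi}|^2\le\frac{n\ell}{(N-n)(N-\ell)}\,o(\omega^2)+O(\rho^2\omega^2)=o(v_\ell).$$
Therefore $E|\hat{\boldsymbol\Xi}|^2=\{K+o(1)\}v_\ell$ and $E|\hat{\boldsymbol\Xi}|^4=O(v_\ell^2)$.

Now apply (A.1) to $Q_\ell$ and $P_\ell$, with $\boldsymbol\phi$ centered under $P_\ell$, $\boldsymbol\Delta=\hat{\boldsymbol\Xi}/\ell$ and $\gamma=\|\Sigma_\ell\|$. On $\mathcal L$ we have $v_\ell\ge u$ and $N-\ell\ge n$, so
$$v_\ell/\ell^2=1/\ell+1/(N-\ell)\to0$$
uniformly. The denominator in (A.1) therefore tends to $2$ in probability. The fourth moment bound gives uniform integrability of $|\hat{\boldsymbol\Xi}|^2/v_\ell$, and so
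$$E\,\mathrm{KL}(Q_\ell\|P_\ell)\ge\Big\{\frac K2-o(1)\Big\}\Big(\frac1\ell+\frac1{N-\ell}\Big)\quad\text{uniformly on }\mathcal L .$$

The last bracket is the derivative of $\ln v_\ell$ in $\ell$. On $\mathcal L$, $v_\ell$ runs from order $u\rho^2\omega^2$ to order $\omega^2$. The brackets thus sum to $2\ln(1/\rho)-\ln u+O(1)$. Lemma A.2 yields $E|M|\ge\{K-o(1)\}u$ for the random register, and hence for some register. $\square$

**Proof of Theorem 2.** (i) Apply Lemma A.1 with $F=\hat t_y$ and $t=t_y$, and take expectations. Since $F_S$ depends only on $S$, $M$ and the units outside $S$,
$$E(F_S-t_y)^2\ge E\operatorname{Var}\Big(\sum_{i\in S}y_i\,\Big|\,S,M,\mathbf x_{U\setminus S},y_{U\setminus S}\Big).$$
Given $(S,\mathbf x_{U\setminus S})$, the values $y_{U\setminus S}$ are independent of $(M,\mathbf x_S,y_S)$. They can therefore be dropped from the conditioning. The errors in $S$ have mean zero given $(S,\mathbf x_U,M)$, so the right side equals $\ell\operatorname{Var}Y-\ell\langle m,D_\ell m\rangle$. Division by $\ell$ gives (7).

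(ii) Here $P_\ell=P$. Let $\boldsymbol\phi=(\phi_1,\dots,\phi_k)^{\rm T}$ and $\boldsymbol\Xi=\sum_S\boldsymbol\phi(\mathbf x_i)$. The mean of $\boldsymbol\phi$ under $Q_\ell$ is $\boldsymbol\Delta=\ell^{-1}E(\boldsymbol\Xi\mid S,\mathbf x_{U\setminus S},M)$, so
$$E|\boldsymbol\Delta|^2=\ell^{-1}\sum_j\langle\phi_j,D_\ell\phi_j\rangle .$$
Independence gives $E|\boldsymbol\Xi|^2\le\ell R_0^2$ and $E|\boldsymbol\Xi|^4\le3\ell^2R_0^4$. By the Jensen and Cauchy–Schwarz inequalities, $E|\boldsymbol\Delta|^3\le\sqrt3R_0^3\ell^{-3/2}$.

With $\gamma=1$, the bound (A.1) is at least $|\boldsymbol\Delta|^2/2-R_0|\boldsymbol\Delta|^3/6$. Therefore
$$E\,\mathrm{KL}(Q_\ell\|P)\ge\frac1{2\ell}\sum_j\langle\phi_j,D_\ell\phi_j\rangle-\frac{\sqrt3R_0^4}{6\,\ell^{3/2}} .$$
Sum over $\ell$, use $\sum\ell^{-3/2}<3$, and apply Lemma A.2. $\square$

**Proof of Theorem 3.** Inequality (7) implies
$$\mathcal E_N\ge\langle m,(I-D_\ell)m\rangle-\frac{E\beta^2}\ell-\frac\ell N\operatorname{Var}Y. \tag{A.6}$$
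Let $\mathcal L_N$ be the set of integers in $[u\rho^2\omega^2,N/u]$. By (A2), these integers are at most $N-n$ for large $N$, and
$$\Lambda_N=\sum_{\ell\in\mathcal L_N}\frac1\ell=2\ln(1/\rho)-2\ln u+O(1)\sim2u\ln2 .$$
Under (A4), the last two terms of (A.6) are $O(1/u)$ on $\mathcal L_N$. Put $\bar D_N=\Lambda_N^{-1}\sum_{\ell\in\mathcal L_N}D_\ell/\ell$. Averaging (A.6) gives
$$\mathcal E_N\ge\langle m,(I-\bar D_N)m\rangle-o(1). \tag{A.7}$$

The operators $\bar D_N$ lie between $0$ and $I$, and they depend on neither the estimator nor the law of $Y$ given $\mathbf X$. Since $\mathcal H$ is separable, every subsequence has a further subsequence converging in the weak operator topology to some $D$ with $0\le D\le I$.

Choose an orthonormal basis $(\phi_j)$ of $\mathcal H$ consisting of bounded functions. For each fixed $k$, (8) gives
$$\sum_{j\le k}\langle\phi_j,\bar D_N\phi_j\rangle\le\frac{2(B_N\ln2+R_0^4)}{\Lambda_N}\to b .$$
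Hence $\operatorname{tr}D\le b$. Passing to the limit in (A.7) completes the proof. $\square$

**Proof of Theorem 4.** If $b=0$, use the empty summary and the HT estimator. Otherwise write $D=\sum_jw_j\,\phi_j\otimes\phi_j$, with $(\phi_j)$ orthonormal, $0\le w_j\le1$ and $\sum_jw_j\le b$.

Fix $\eta\in(0,1)$, and choose $k$ with $w_j\le\eta$ for all $j>k$. Multiples of bounded integer-valued functions are dense in $\mathcal H$. We can therefore choose such functions $g_1,\dots,g_k$, linearly independent in $\mathcal H$, with the following property. For every $A\subset\{1,\dots,k\}$, the projection $\Pi_A$ onto the span of $\{g_j:j\in A\}$ is within $\eta$ of $\sum_{j\in A}\phi_j\otimes\phi_j$ in operator norm.

The holder of the register draws $A$ independently of the population, with $\Pr(j\in A)=(1-\eta)w_j$. The summary names $A$ with $k$ bits and then lists the residues (3) for $j\in A$. For every register its expected length is at most
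$$k+(1-\eta)b\{u+O(\log u)\},$$
which is below $B_N$ for large $N$. The analyst uses (5) with the selected functions, or the HT estimator if $A$ is empty.

We have $\|E\Pi_A-D\|\le3\eta$. Apply Lemma A.4 to each of the finitely many sets $A$. For all $N$ beyond a threshold that does not depend on the law of $Y$ given $\mathbf X$,
$$\mathcal E_N\le\langle m,(I-D)m\rangle+4\eta\operatorname{Var}Y,\qquad E\beta^2\le\eta\rho^2\omega^2\operatorname{Var}Y .$$
Now let $\eta=\eta_N\to0$ slowly enough. Exact unbiasedness at $\rho=\omega^{-1}$ holds for each $A$ by Theorem 1(i). $\square$

**Proof of Corollary 1.** Part (i) is Theorem 3 with $\rho=\omega^{-1}$ and $b=0$.

For (ii), suppose first that $B_N/u_N$ has a finite limit along a subsequence. If $\mathcal E_N\to0$ for all the stated $m$, Theorem 3 gives an operator $D$ of finite trace with $\langle m,Dm\rangle=\|m\|^2$ on an infinite-dimensional subspace. This is impossible.

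Conversely, suppose $B_N/u_N\to\infty$. Apply Theorem 4 with budget $ku_N$ to the projection onto the first $k$ elements of an orthonormal basis of $\mathcal H$, and let $k\to\infty$ slowly. Then (A4) holds and $\limsup\mathcal E_N\le0$ for every $m$. The reverse inequality follows from (A.7), whose proof does not use (A3). Taking $\rho=\omega^{-1}$ gives the statement on exact unbiasedness.

For (iii), use the same construction with $u_N=\min(B_N^{1/2},\log_2\omega)$. $\square$

**Proof of Theorem 5.** (i) Let $\phi_j$ be the principal axes of the ellipsoid, and let $v$ solve the stated equation. The operator with eigenvalues $(1-v/\lambda_j)_+$ on these axes lies in $\mathcal D_b$ and makes the supremum in (9) equal to $v$.

Conversely, suppose that the supremum is $v'$ for some $D\in\mathcal D_b$. Taking $m=\lambda_j^{1/2}\phi_j$ gives $\langle\phi_j,D\phi_j\rangle\ge(1-v'/\lambda_j)_+$. Summing over $j$ shows that $v'\ge v$.

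(ii) We use the classical Weyl law (see [2]). For a positive continuous weight $p$ on $[0,1]$, the $j$th largest eigenvalue of the form $\int g^2p$ relative to $\int[g^2+(g^{(r)})^2]$ is asymptotic to $\{\int p^{1/(2r)}/(\pi j)\}^{2r}$.

Let $\mathcal H_\alpha\subset\mathcal H$ consist of the functions of $x_\alpha$. Let $\phi_{\alpha j}$ and $\lambda_{\alpha j}$ be the axes and squared semi-axes of the univariate Sobolev ball of radius $L$ in $\mathcal H_\alpha$. Centering changes each form by rank one, so
$$\#\{(\alpha,j):\lambda_{\alpha j}>v\}\sim\frac\kappa\pi\Big(\frac{L^2}v\Big)^{1/(2r)}\qquad(v\to0). \tag{A.8}$$

Let $\mathsf S:\bigoplus_\alpha\mathcal H_\alpha\to\mathcal H$ be the summation map. The operator $\mathsf S^*\mathsf S-I$ has zero diagonal blocks. Its other blocks have the bounded kernels $p_{\alpha\gamma}/(p_\alpha p_\gamma)-1$, where $p_{\alpha\gamma}$ are the bivariate densities. It is therefore compact. So for each $\eta>0$, the forms $\|\sum_\alpha m_\alpha\|^2$ and $\sum_\alpha\|m_\alpha\|^2$ agree within factors $1\pm\eta$ on a subspace of finite codimension. By the min–max principle, $\#\{j:\lambda_j>v\}$ also satisfies (A.8).

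Integrating the two counting functions gives, as $v\to0$,
$$\sum_j\Big(1-\frac v{\lambda_j}\Big)_+\sim\sum_{\alpha,j}\Big(1-\frac v{\lambda_{\alpha j}}\Big)_+\sim\frac{2r}{2r+1}\,\frac\kappa\pi\Big(\frac{L^2}v\Big)^{1/(2r)}. \tag{A.9}$$
Together with (i), this proves the formula for $\mathcal M_{\rm add}$.

For $\mathcal M_{\rm one}$, note that $\mathsf S\mathsf S^*$ and $\mathsf S^*\mathsf S$ have the same nonzero spectrum, with multiplicities. Hence $\mathsf S\mathsf S^*\le(1+\eta)I+F_\eta$ for a positive operator $F_\eta$ of finite rank. If $D\in\mathcal D_b$ has supremum $v'$ over $\mathcal M_{\rm one}$, then
$$\sum_{\alpha,j}\Big(1-\frac{v'}{\lambda_{\alpha j}}\Big)_+\le\sum_{\alpha,j}\langle\phi_{\alpha j},D\phi_{\alpha j}\rangle\le\operatorname{tr}(D\mathsf S\mathsf S^*)\le(1+\eta)b+\operatorname{tr}F_\eta .$$
Use (A.9), let $b\to\infty$, and then let $\eta\to0$. This gives the required lower bound. The upper bound follows from $\mathcal M_{\rm one}\subset\mathcal M_{\rm add}$. $\square$
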